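# The Cost of Verifying a Drift Condition, for Every Distribution of the Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid coverage is used to verify contractive drift conditions on $[0,1]^d$ from simulated random maps. Lyu (2025) showed that $O(\tilde C\ln(\tilde C/\delta))$ sample points suffice, where the number of cells $\tilde C\asymp\varepsilon^{-d}$ is computed from a mean Lipschitz constant. We determine how far the cost of the whole verification can be reduced, allowing all adaptive algorithms and counting every evaluation of a map. For $d\ge3$ we give a single formula for the minimax error, sharp up to constants for every distribution of the random Lipschitz bounds. In particular, $O(\tilde C\ln(1/\delta))$ evaluations suffice if and only if the Lipschitz bound has a finite moment of order $d/(d-1)$. Heavier tails can raise the exponent. In the plane the formula fails: even uniformly contracting maps require $\Omega(\tilde C\ln\tilde C\cdot\ln(1/\delta))$ evaluations, and this order is attained under a second moment.

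## 1 Introduction

A learned certificate for a stochastic system is useful only if its defining inequality holds at every state. When the inequality contains an expectation, a verifier must search the state space and average out simulation noise at the same time.

The Deep Contractive Drift Calculator (DCDC) of Qu, Blanchet and Glynn (2024) poses such a task. A Markov chain on $\mathcal X=[0,1]^d$ is driven by copies of a random map $f$ with local Lipschitz constant $Df(x)$. Given $V$ and $U$, one needs the supremum of
$$G(x)=KV(x)-V(x)+U(x),\qquad KV(x)=\mathbb E\,[Df(x)V(f(x))],$$
to accuracy $\varepsilon$, with failure probability $\delta$. DCDC evaluates $N=O(1/(\delta\varepsilon^2))$ maps at $M$ uniform points. Lyu (2025) reduced the number of points to $M=O(\tilde C\ln(2\tilde C/\delta))$. Here $\tilde C=\lceil2\tilde L\sqrt d/\varepsilon\rceil^d$, and $\tilde L$ is the mean of a random Lipschitz bound.

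As a statement about covering cells by independent points, this is already optimal (Erdős and Rényi, 1961). The verification, however, costs $MN$ evaluations, which is at least of order $\varepsilon^{-d-2}$. Qu et al. suggest $\varepsilon^{-2}+\varepsilon^{-d}$, up to logarithms, as the natural total complexity, and leave lower bounds for future work. We ask how close to $\tilde C$ the total number of evaluations can be brought.

The answer is not determined by $\tilde L$. A grid assumes that a violation occupies a region of one fixed width. A random map can instead spread the violation over bumps whose widths vary from copy to copy.

We make three contributions.

- For $d\ge3$, we show that bumps of random width give a lower bound, and that this bound is attained for every distribution of the Lipschitz bounds (Theorem 1).
- We deduce the exact moment condition for a cost proportional to $\tilde C$ (Corollary 1), and compute the cost for heavier tails.
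- For $d=2$, we construct a second obstruction, which makes $\ln\tilde C$ and $\ln(1/\delta)$ multiply (Theorem 2).

Section 2 reviews earlier work, Section 3 states the results, and Section 4 evaluates them for specific tails. Sections 5 and 6 discuss implications and open cases. The appendices contain the proofs.

## 2 Related Work

The closest complexity results concern parametric integration. Heinrich and Sindambiwe (1999) developed the multilevel method on which our estimator builds, and Heinrich (2023) treats Sobolev integrands. They recover the whole function over a norm ball. Their bounds do not address a prescribed distribution of Lipschitz constants, and their lower bounds do not transfer to the supremum alone. Certified Lipschitz maximization has been studied with exact values (Bachoc et al., 2021) and with Gaussian observation noise (Zhao, 2026), where noise cannot be cancelled by reusing a map. Median elimination removes the union-bound logarithm for independent arms (Even-Dar et al., 2002). Our Lemma 1 does so for noisy differences on a tree, a model related to that of Di Castro et al. (2011).

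Several other ideas are borrowed. Our formula is a modulus of continuity in the spirit of Donoho and Liu (1991). The estimator uses randomized levels, as in Rhee and Glynn (2015), and a split by height similar to Maz'ya's truncation argument for Sobolev inequalities. The search uses a Calderón–Zygmund stopping rule. Lemma 4 adapts the entropy bounds on selection bias of Russo and Zou (2016).

## 3 Preliminaries and Main Results

### 3.1 Mathematical Foundations and Core Assumptions

As in DCDC, $Df(x)$ is the limit of the Lipschitz constant of $f$ on shrinking balls around $x$. We write $Df$ for the global Lipschitz constant of $f$, and $D^2f$ for that of $x\mapsto Df(x)$.

An *envelope* is the law of a random pair $(B,L)$ with $B\ge1$, $L\ge B^2$ and $\mathbb EL<\infty$. An *instance* for this envelope satisfies two conditions:

1. The functions $V,U:\mathcal X\to(0,2]$ are 1-Lipschitz.
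2. The random map $f:\mathcal X\to\mathcal X$ can be coupled with $(B,L)$ so that $Df\le B$ and $D^2f\le L$.

Both earlier papers assume $\mathbb E[(Df)^2+D^2f]<\infty$. Every such map has the envelope $B=\max(1,Df)$, $L=\max(B^2,D^2f)$.

A *verifier* knows $V$, $U$ and the envelope, and has access to independent copies $f_1,f_2,\dots$ of $f$. An *evaluation* selects $(j,x)$ and returns $f_j(x)$ and $Df_j(x)$. Selections may be randomized and adaptive, and maps may be reused without limit.

Let $\mathcal E(n,\delta)$ be the infimum of all $\varepsilon$ such that some verifier, using at most $n$ evaluations, estimates $\sup G$ within $\varepsilon$ with probability at least $1-\delta$ on every instance. Let $n^*(\varepsilon,\delta)$ be the least sufficient $n$. Throughout, $0<\delta\le1/4$.

Define
$$\Psi(v)=\sup\bigl\{\mathbb E\min(B,Lw)\ :\ w\ge0,\ \mathbb Ew^d\le v\bigr\},$$
where $w$ is any random variable jointly distributed with $(B,L)$. Thus $\Psi(v)$ is the largest mean height of a bump with mean volume $v$. Rescaling $w$ gives
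$$\Psi(av)\le a^{1/d}\Psi(v)\qquad(a\ge1).\tag{1}$$

### 3.2 Main Theorems and Corollaries

**Theorem 1 (Minimax error for every envelope).** *Let $d\ge3$. For every envelope and every $n\ge1$,*
$$c\,\Psi\!\left(\frac{\ln(1/\delta)}n\right)\le\mathcal E(n,\delta)\le C\,\Psi\!\left(\frac{\ln(1/\delta)}n\right).$$
*Here $c>0$ depends only on $d$, and $C$ only on $d$ and an upper bound for $\mathbb EL$.*

**Corollary 1 (When the grid size is the true cost).** *Let $d\ge3$ and $\varepsilon\to0$. If $\mathbb EL^{d/(d-1)}<\infty$, then $n^*(\varepsilon,\delta)\asymp\varepsilon^{-d}\ln(1/\delta)$. Otherwise $n^*(\varepsilon,\delta)/(\varepsilon^{-d}\ln(1/\delta))\to\infty$.*

*Proof.* Substitute $w=v^{1/d}u$. By monotone convergence and duality,
$$v^{-1/d}\Psi(v)=\sup_{u\ge0,\ \mathbb Eu^d\le1}\mathbb E\min(Bv^{-1/d},Lu)\ \uparrow\ \|L\|_{d/(d-1)}\qquad(v\downarrow0).$$
Now apply Theorem 1. ∎

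Under this moment condition, the entire verification costs fewer evaluations, at fixed confidence, than random coverage needs points.

**Theorem 2 (The plane).** *Let $d=2$ and $v=\ln(1/\delta)/n\le1/2$. For every envelope,*
$$c\left(\Psi(v)+\sqrt{v\ln(1/v)}\right)\le\mathcal E(n,\delta)\le C\,\Psi(v)\ln(1/v),$$
*with constants as in Theorem 1. If $\mathbb EL^2<\infty$, then $\mathcal E(n,\delta)\asymp\sqrt{v\ln(1/v)}$. Equivalently, for small $\varepsilon$,*
$$n^*(\varepsilon,\delta)\asymp\varepsilon^{-2}\ln(1/\varepsilon)\ln(1/\delta).$$
*This lower bound holds even for maps with $Df(x)\equiv1/2$.*

All our lower bounds apply to the easier task of distinguishing $\sup G\le0$ from a violation of the stated order. They therefore also constrain any one-sided certificate that is nearly tight on valid instances.

## 4 Parameter Studies

We evaluate Theorem 1 analytically for two families. Let $d\ge3$ and $d'=d/(d-1)$.

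### 4.1 Power tails

Suppose $\mathbb P(L>t)=t^{-p}$ for $t\ge1$, and $B=L^\theta$, where $p>1$ and $0\le\theta\le1/2$.

| Tail index | Order of $n^*(\varepsilon,\delta)/\ln(1/\delta)$ |
|---|---|
| $p>d'$ | $\varepsilon^{-d}$ |
| $p=d'$ | $\varepsilon^{-d}\ln^{d-1}(1/\varepsilon)$ |
| $1<p<d'$ | $\varepsilon^{-(p+d(1-\theta))/(p-\theta)}$ |

The first row is Corollary 1. For the others, define $t$ by $v=t^{-p-d(1-\theta)}$. Hölder's inequality gives
$$\Psi(v)\le\mathbb E[B;L>t]+v^{1/d}\,\|L\mathbf 1_{L\le t}\|_{d'}.$$
For $p<d'$ this is $O(t^{\theta-p})$, and $w=t^{\theta-1}\mathbf 1_{L>t}$ attains that order. For $p=d'$ it is $O(v^{1/d}(\ln t)^{1/d'})$. That order is attained by $w=(v/(p\ln t))^{1/d}L^{1/(d-1)}\mathbf 1_{L\le t}$, which satisfies $Lw\le B$ for small $v$.

Thus every exponent in $[d,d+2)$ occurs under the assumptions of Lyu (2025), although $\tilde C\asymp\varepsilon^{-d}$ in every case.

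### 4.2 Rare steep maps

Let $B=1$. Let $L=1/\pi$ with probability $\pi\le1/2$, and $L=1$ otherwise. Then $\mathbb EL\le2$. Optimizing $w$ on each event gives, for $v\le1$,
$$\Psi(v)\asymp v^{1/d}+\min\{\pi,(v/\pi)^{1/d}\}.$$
The minimax error stays of order $\pi$ while $n/\ln(1/\delta)$ grows from $\pi^{-d}$ to $\pi^{-d-1}$. A constant-factor gain in accuracy can therefore multiply the cost by an arbitrarily large factor.

## 5 Broader Impact

A simulation budget based only on a mean Lipschitz constant can be far too small or far too large. Our guarantees require a valid envelope, and rare steep maps may be absent from a pilot simulation. In safety applications the envelope should be derived from the model.

## 6 Conclusion and Future Work

For $d\ge3$, the function $\Psi$ determines the cost of drift verification, and the coupon-collector logarithm can always be avoided. In the plane a logarithm is unavoidable for a different reason. We have not treated $d=1$, and a logarithmic gap remains for planar envelopes with $\mathbb EL^2=\infty$. We count evaluations only, and have not optimized running time or the dependence of constants on $d$.

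## Appendix A: Proof of Theorem 1

Put $v=\ln(1/\delta)/n$.

### A.1 The lower bound

This argument works in every dimension. By (1), there is $w$ with $\mathbb Ew^d\le2^{-d}v$ and $\mathbb E\min(B,Lw)\ge\Psi(v)/3$. We may assume $w\le B/L$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $|\nabla\psi|\le1$, $\|\nabla^2\psi\|\le1$ and $c_0=|\nabla\psi(0)|>0$. Take $V=U=1$.

In the null instance $f\equiv0$, so $G\equiv0$. In the instance indexed by $z\in\mathcal X$, an independent fair coin selects either $f\equiv0$ or
$$f(x)=Lw^2\,\psi\!\left(\frac{x-z}{w}\right)\mathbf e_1,$$
which is read as zero if $w=0$. This is admissible, since $Lw^2\le B^2/L\le1$, $Df\le Lw\le B$ and $D^2f\le L$. Moreover $G(z)\ge c_0\Psi(v)/6$.

Fix the verifier's seed and consider its run on the null instance. Let $p_j(z)$ be the probability that $w$ exceeds the distance from $z$ to the points queried on map $j$. A union bound gives
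$$\int_{\mathcal X}\sum_jp_j(z)\,dz\le n2^d\,\mathbb Ew^d\le\ln(1/\delta).$$
Instance $z$ reproduces the null run with probability at least $\prod_j(1-p_j(z)/2)\ge2^{-\sum_jp_j(z)}$. By Jensen's inequality, the average of this over $z$ is at least $\delta^{\ln2}$.

If the verifier separated the null instance from every instance $z$, we would have $\delta\ge(1-\delta)\delta^{\ln2}$. This is false for $\delta\le1/4$. Hence $\mathcal E(n,\delta)\ge c_0\Psi(v)/12$.

### A.2 Estimating a maximum without a union bound

Halve $\mathcal X$ repeatedly, cycling through the coordinates, to a depth $J$ divisible by $d$. A box of depth $k$ has volume $2^{-k}$, and the leaves are cubes of side $h=2^{-J/d}$. Write $Q_0\supset\dots\supset Q_J$ for the path to a leaf $x$.

A *probe at $y$* is a randomized procedure that uses a fresh map and returns a number $X_Q$ for each non-root box $Q$. We require $X_Q=0$ unless $y$ lies in the parent of $Q$. In unconditional expectations, $y$ is uniform on $\mathcal X$.

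**Lemma 1.** *Suppose that a probe at any $y$ uses at most $\kappa$ evaluations on average. Suppose also that*
$$|P|\,\mathbb E[X_Q^2\mid y]\le\sigma_k^2$$
*whenever $Q$ has depth $k$ and parent $P$, and that $\sum_k\sigma_k^2\le\sigma^2$. For a known function $\gamma$ on the leaves, let*
$$\Gamma(x)=\gamma(x)+\sum_{k=1}^J\mathbb EX_{Q_k}.$$
*Then $\max\Gamma$ can be estimated within $\varepsilon$, with probability at least $1-\delta$, using at most $C\kappa\sigma^2\varepsilon^{-2}\ln(1/\delta)$ evaluations. The constant $C$ is absolute.*

*Proof.* **One path.** Place probes according to a Poisson process of intensity $\mu$, and estimate $\mathbb EX_Q$ by $\mu^{-1}\sum_{\text{probes}}X_Q$. Fix a path and form the shells $S_i=Q_i\setminus Q_{i+1}$, with $S_J=Q_J$.

The error for $Q_k$ is $\sum_{i\ge0}Z_{k,i}$, where $Z_{k,i}$ is the centered contribution of $S_{k-1+i}$. Its variance is at most $2^{-i}\sigma_k^2/\mu$. For fixed $i$, these variables are independent in $k$. The inequalities of Doob and Minkowski give
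$$\Bigl\|\max_j\Bigl|\sum_{k\le j}\sum_iZ_{k,i}\Bigr|\Bigr\|_2\le\sum_{i\ge0}\frac{2\cdot2^{-i/2}\sigma}{\sqrt\mu}\le\frac{7\sigma}{\sqrt\mu}.\tag{2}$$

**Stages.** For $r\ge0$, let $\varepsilon_r=2^{-r-1}\varepsilon$. Stage $r$ consists of $28(r+1)+1$ independent processes, each of intensity $784\sigma^2/\varepsilon_r^2$. Call their total intensity $\lambda_r$.

The stage-$r$ estimate of a segment sum $\sum_{i<k\le j}\mathbb EX_{Q_k}$ is the median of the estimates from these processes. It uses only probes in $Q_i$.

Call a box *$r$-accurate* if all segments between it and the root have stage-$r$ error at most $\varepsilon_r$. By (2), one process meets this requirement with probability at least $3/4$. By Hoeffding's inequality, a fixed leaf is $r$-inaccurate with probability at most $32^{-r-1}$.

For $r\ge1$, call $(r,P)$ a *witness* if $P$ is $(r-1)$-accurate but one of its children is not. For fixed $r$ these inaccurate children are disjoint, so the witnesses have expected total volume at most $2\cdot32^{-r}$. Hence
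$$W=\sum_{\text{witnesses }(r,P)}2^r\lambda_r|P|\quad\text{satisfies}\quad\mathbb EW\le C_1\sigma^2/\varepsilon^2.$$

**Algorithm.** Maintain a measure $\nu$ on the leaves, initially zero. Every box is $0$-open. For $r\ge1$, a box is *$r$-open* if it is contained in a box $P$ with $\nu(P)\ge2^r\lambda_r|P|$. A stage-$r$ probe is executed only once its leaf is $r$-open.

A *chain* for a leaf $x$ is a sequence $0=k_0\le k_1\le\dots\le k_{R+1}=J$ such that $Q_{k_r}$ is $r$-open whenever $k_r<k_{r+1}$. Its value is $\gamma(x)$ plus the sum over $r$ of the stage-$r$ estimates of the segments $(k_r,k_{r+1}]$. The *score* of $x$ is the least value of its chains. Scores can only decrease.

Repeatedly add mass $\lambda_02^{-J}$ at a leaf of highest score. Stop when the total mass exceeds $40C_1\sigma^2/\varepsilon^2$, and output the highest score.

**Correctness.** With probability at least $30/31$, a fixed maximizer of $\Gamma$ is accurate at every stage. All its chains then have value at least $\max\Gamma-\varepsilon$, and so does the output.

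For the other direction, consider the steps at which the selected leaf lies in a witness $(r,P)$ with $P$ not yet $r$-open. Such a step increases $\nu(P)$ while it is below $2^r\lambda_r|P|$. These steps therefore add total mass at most $2W$. By Markov's inequality, with probability at least $19/20$ some step selects a leaf $x$ all of whose witnesses are open.

Let $j_r$ be the depth of the deepest $r$-accurate box on the path to this leaf. Almost surely there is a first $R$ with $j_R=J$. Put $k_{r+1}=\max(j_0,\dots,j_r)$.

For $1\le r\le R$, the pair $(r,Q_{j_{r-1}})$ is a witness, so its sub-box $Q_{k_r}$ is $r$-open. If $k_r<k_{r+1}$, then $k_{r+1}=j_r$, so that segment has error at most $\varepsilon_r$. We have found a chain of value at most $\Gamma(x)+\varepsilon$. Since $x$ had the highest score, the output is at most $\max\Gamma+\varepsilon$.

**Cost.** For $r\ge1$, the $r$-open region has volume at most $\nu(\mathcal X)/(2^r\lambda_r)$. Whether a leaf becomes $r$-open is decided before its stage-$r$ probes are inspected. The expected number of evaluations is therefore at most $\kappa(\lambda_0+\nu(\mathcal X))\le C\kappa\sigma^2/\varepsilon^2$.

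Abort before exceeding twenty times this bound. A run then fails with probability at most $1/31+1/10<1/4$. The median of $O(\ln(1/\delta))$ independent runs proves the lemma. ∎

### A.3 A probe for an arbitrary envelope

Let $g(x)=Df(x)V(f(x))/3$. Then $0\le g\le B$, and the Lipschitz constant of $g$ is at most $(B^2+2L)/3\le L$. Write $u_Q$ for the average of a function $u$ over $Q$. For $T>0$, define
$$b_0=(L^d/T)^{1/(d-1)},\qquad b=\min(B,b_0).$$

**Lemma 2.** *Let $d\ge3$. For every $T$ and $J$ there is a probe with $\kappa\le C(1+\mathbb E\ln B)$ and $\sigma^2\le CT\,\mathbb Eb$ such that, on every path,*
$$\Bigl|\sum_{k=1}^J\mathbb EX_{Q_k}-\mathbb Eg_{Q_J}\Bigr|\le C\,\mathbb Eb.$$
*Here $C$ depends only on $d$.*

The probe does not observe $B$ or $L$. At each scale it splits $g$ by height. The upper part is estimated from short differences, which serve all scales at once. The lower part is estimated from long differences, taken with a probability that depends on the observed height.

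*Proof.* **Construction.** A box $P$ of depth $k-1$ has halves $P^-$ and $P^+=P^-+\ell_k\mathbf e$, where $\mathbf e$ is a coordinate vector and $\ell_k=2^{-\lceil k/d\rceil}$. Put $H_k=T|P|$. Since $\ell_k^d\le|P|$,
$$L\ell_k\le b_0^{1-1/d}H_k^{1/d}.\tag{3}$$
Let $t_k=H_k$ if $H_k\ge1$, and $t_k=0$ otherwise. Split $g$ into $g_k^{\rm lo}=\min(g,t_k)$ and $g_k^{\rm hi}=(g-t_k)_+$. For a child $Q$ of $P$ and $y\in P$, we set $X_Q=X_Q^{\rm hi}+X_Q^{\rm lo}$ as follows.

For the upper part, evaluate $g$ at $y$ and at those points $y+h\mathbf e_i$ that lie in $\mathcal X$. Let $\omega_P=\sum_{0\le j<\ell_k/h}\mathbf 1_{P^-+jh\mathbf e}$, so that $0\le\omega_P\le\ell_k/h$. Telescoping gives, for any $u$,
$$u_{P^\pm}-u_P=\pm\frac1{|P|}\int_P\omega_P(y)\,\bigl(u(y+h\mathbf e)-u(y)\bigr)\,dy.\tag{4}$$
Take the integrand with $u=g_k^{\rm hi}$, clip it to $[-H_k,H_k]$, and multiply by $\pm1/|P|$. This defines $X_{P^\pm}^{\rm hi}$.

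For the lower part, suppose $H_k\ge1$, and let $y'=y\pm\ell_k\mathbf e$ be the corresponding point in the other half of $P$. With probability
$$\pi_k=\min\{1,(g(y)/H_k)^{1/4}\},$$
evaluate $g(y')$ and set
$$X_Q^{\rm lo}=\pm\frac{D_k}{\pi_k|P|},\qquad D_k=\bigl(g_k^{\rm lo}(y)-g_k^{\rm lo}(y')\bigr)_+.$$
The sign is positive exactly when $y\in Q$. In all other cases set $X_Q^{\rm lo}=0$. Note that $\pi_k=0$ implies $D_k=0$. Since $a_+-(-a)_+=a$, the mean of $X_Q^{\rm lo}$ given $g$ is $(g_k^{\rm lo})_Q-(g_k^{\rm lo})_P$.

Finally, add the root term $\min(g(y),T)$ to both variables of depth one.

The numbers $H_k$ form a geometric sequence, so $\sum_{k:H_k\ge1}\pi_k\le C(1+\ln B)$. This bounds $\kappa$. From now on we condition on $(g,B,L)$.

**Second moments.** Let $m_k=\min\{H_k,\ b^{1-1/d}H_k^{1/d}\}$. We claim that $D_k$ and the clipped integrand are at most $m_k$ in absolute value, and that clipping is inactive when $H_k>b$. There are three cases.

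- If $H_k\le b$, then $m_k=H_k$, and the claim is immediate.
- If $H_k>b=b_0$, both quantities are at most $L\ell_k\le m_k<H_k$ before clipping, by (3).
- If $H_k>b=B\ge1$, then $t_k>B$. Thus $g_k^{\rm hi}=0$ and $D_k\le B\le m_k$.

Also $D_k\le\min(g(y),H_k)$, so $\pi_k\ge(D_k/H_k)^{1/4}$. For each of the two parts, $|P|$ times its second moment given $y$ is therefore at most $TH_k(m_k/H_k)^{7/4}$. Since $\frac74(1-\frac1d)\ge\frac76$ for $d\ge3$,
$$\sum_kH_k(m_k/H_k)^{7/4}\le\sum_{H_k\le b}H_k+\sum_{H_k>b}b\,(b/H_k)^{1/6}\le Cb.$$

For the root term we use $b_0\ge B(B/T)^{1/(d-1)}$. If $B>T$, then $b=B$. If $B\le T$, then $B^2/T\le b$. In both cases the root term has square at most $Tb$, and its bias as an estimate of $g_{\mathcal X}$ is at most $b$. Taking expectations bounds $\sigma^2$.

**Bias.** At each level with $H_k>b$, the two parts together have mean exactly $g_{Q_k}-g_{Q_{k-1}}$.

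The remaining levels, if any, are $k>j$ for some $j$ with $H_{j+1}\le b$. At such a level each part has mean at most $H_k$ in absolute value, so these levels contribute at most $4b$ in total. Their target is $g_{Q_J}-g_{Q_j}$. In absolute value this is at most $B$, and also at most
$$L\operatorname{diam}Q_j\le2\sqrt d\,L\,(H_{j+1}/T)^{1/d}\le2\sqrt d\,b_0.$$
The total bias is thus at most $Cb$. ∎

### A.4 The upper bound

Take $T=\Psi(v)/v$. We first show that
$$\mathbb Eb\le\Psi(v).\tag{5}$$
The width $w=b/L$ satisfies $\min(B,Lw)=b$ and $w^d\le b/T$. Hence $\mathbb Eb\le\Psi(\mathbb Eb/T)$. If $a=\mathbb Eb/\Psi(v)$ exceeded $1$, then (1) would give $a\le a^{1/d}$, which is impossible.

Use the probe of Lemma 2, and let $\gamma$ be the value of $(U-V)/3$ at the center of each leaf. Choose $J$ so that $h\,\mathbb EL\le\Psi(v)$. Then
$$|3\max\Gamma-\sup G|\le C\Psi(v),\qquad\sigma^2\le C\Psi(v)^2/v.$$
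Apply Lemma 1 with $\varepsilon$ a sufficiently large multiple of $\Psi(v)$. It uses at most $\ln(1/\delta)/v=n$ evaluations. ∎

## Appendix B: Proof of Theorem 2

### B.1 The upper bounds

For a general envelope, use the probe of Lemma 2 with $\pi_k=1$. The bias bound and (5) are unchanged, and each part at level $k$ contributes at most $T\min(H_k,b)$ to $\sigma^2$.

We have $1\le T\le\mathbb EB/v$ and $b\ge1/T$. So only $O(\ln(1/v))$ levels have $H_k>b$ or $H_k\ge1$. Both $\kappa$ and $\sigma^2$ gain at most this factor, and Lemma 1 gives error $C\Psi(v)\ln(1/v)$.

If $\mathbb EL^2<\infty$, use (4) with $u=g$, without splitting or clipping, together with the root term $g(y)$. This probe is unbiased and has $\kappa=3$. Since $\ell_k^2\le|P|$, it has $\sigma^2\le CJ\,\mathbb EL^2$. Taking $h\asymp v$ gives error $O(\sqrt{v\ln(1/v)})$.

The lower bound $c\Psi(v)$ was proved in A.1. It remains to show, for small $\varepsilon$, that distinguishing $\sup G\le0$ from $\sup G\ge\varepsilon$ requires
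$$n\ge c\,\varepsilon^{-2}\ln(1/\varepsilon)\ln(1/\delta).\tag{6}$$

### B.2 The hard instances

We spread Gaussian noise over $J$ scales and stop adding it wherever the slope becomes large. The stopping rule is chosen to reveal little information.

Let $J$ now be the largest power of two with $27^J\le\varepsilon^{-1/2}$, so $J\asymp\ln(1/\varepsilon)$. Start with the triangle $\Delta_0$ with vertices $(0,0),(1,0),(0,1)$. Divide each triangle into nine by trisecting its sides, down to depth $J$. Six children of a triangle meet at its centroid, and we call them *inner*.

For a triangle $\Delta$ of depth $k<J$, define two functions.

- The function $\psi_\Delta$ is continuous, affine on each child, zero outside the inner children, and equal to $3^{-k}/5$ at the centroid. On inner children, $3/5\le|\nabla\psi_\Delta|\le1$.
- The function $\chi_\Delta$ is $1$ on inner children, $-2$ on the other three children, and zero outside $\Delta$.

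Under the uniform law on $\Delta_0$, the functions $3^k\chi_\Delta$ are orthogonal, with squared norm $2$.

Let the $\xi_\Delta$ be independent Gaussians of variance one. Along a path $\Delta_0\supset\dots\supset\Delta_J$, put
$$s_k=J^{-1/2}\sum_{i<k}\xi_{\Delta_i}\nabla\psi_{\Delta_i}\big|_{\Delta_{i+1}}.$$
For $1\le k\le J$, let $J\rho(k)$ be the largest power of two dividing $k$, and let $\rho(0)=1$. Set $A_k=6-\rho(k)^{1/4}$. Let $\tau$ be the first $k$ with $|s_k|>A_k$, or $J$ if there is none. For $x\in\Delta_J$, define
$$u(x)=J^{-1/2}\sum_{k<\tau}[\xi_{\Delta_k}]\,\psi_{\Delta_k}(x),$$
where $[\cdot]$ clips to $[-20\sqrt J,20\sqrt J]$. Set $u=0$ outside $\Delta_0$.

The event $\tau>k$ is the same for all paths through $\Delta_k$, so $u$ is continuous. If $k<\tau-1$, then $|s_{k+1}-s_k|\le12$. Hence either $\psi_{\Delta_k}$ vanishes on $\Delta_{k+1}$, or $\xi_{\Delta_k}$ is unclipped. Thus clipping affects only the last term, and $u$ is $26$-Lipschitz.

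Under $\mathbb P_0$ all the Gaussians have mean zero. Since $\xi_{\Delta_k}$ is independent of $\{\tau>k\}$, we have $\mathbb E_0u\equiv0$.

For $z$ interior to a leaf triangle, let $\mathbb P_z$ give $\xi_\Delta$ the mean
$$\theta^z_\Delta=\alpha3^k\chi_\Delta(z),\qquad\alpha=108000\,\varepsilon/\sqrt J,$$
where $k$ is the depth of $\Delta$. For small $\varepsilon$ we have $\alpha27^J\le1$. Therefore
$$\|\theta^z\|_1\le\alpha3^J\le1,\qquad|\theta^z|^3\le\alpha^2.\tag{7}$$

On the path to $z$, the mean of $s_k$ has norm at most one. Doob's inequality gives $\mathbb P_z(\tau=J)\ge15/16$. If $\psi_{\Delta_k}(z)>0$, then $\xi_{\Delta_k}$ has mean $\alpha3^k\le1$, and clipping retains at least half of this mean. Hence
$$\mathbb E_zu(z)\ge\frac{\alpha}{4\sqrt J}\sum_{k<J}3^k\psi_{\Delta_k}(z).$$
The sum lies in $[0,J/5]$ and has average $2J/45$ over $\Delta_0$. It is therefore at least $J/45$ on a set $\mathcal Z$ occupying at least $1/9$ of $\Delta_0$. For $z\in\mathcal Z$ we get $\mathbb E_zu(z)\ge600\varepsilon$.

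We now turn $u$ into a map, using McShane's extension formula. The function $\bar u=u/200$ is $\frac14$-Lipschitz and bounded by $\frac14$. Take a square grid $\mathcal G$ in $\mathcal X$ of mesh $\zeta\le\varepsilon$, and set
$$F(x)=\min_{y\in\mathcal G}\bigl\{\bar u(y)+\tfrac12|x-y|\bigr\},\qquad f(x)=\bigl(\tfrac12+F(x)\bigr)\mathbf e_1.$$
Then $\bar u\le F\le\bar u+3\zeta/4$, and every minimizer lies within $3\zeta$ of $x$.

The function $F$ is a finite minimum of cones of slope $1/2$, so every open set has an open subset on which $F$ is one such cone. Thus $Df(x)\equiv1/2$ and $D^2f=0$, which is admissible for every envelope. Each evaluation of $f$ is determined by at most $49$ values of $u$.

Take $V(x)=1+x_1$ and $U=V-3/4-\varepsilon/2$. Then $G=(\mathbb EF-\varepsilon)/2$. So $\sup G\le0$ under $\mathbb P_0$, while $G(z)\ge\varepsilon$ under $\mathbb P_z$ for $z\in\mathcal Z$.

### B.3 Two information bounds

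**Lemma 3.** *Under $\mathbb P_0$, fix a path and condition on $s_0,\dots,s_{k_0}$, with $\tau>k_0$. The conditional entropy of $\tau$ is at most an absolute constant.*

*Proof.* Let $Z$ be the least positive integer such that
$$|s_k-s_{k'}|\le Z\,(|k-k'|/J)^{1/3}\qquad(k_0\le k,k'\le J).$$
We have $\mathbb E|s_k-s_{k'}|^{12}\le C(|k-k'|/J)^6$, so Kolmogorov's continuity criterion gives $\mathbb EZ\le C$. In particular $Z$ has bounded entropy. It suffices to show that, given $Z$, there are at most $(6Z)^{12}+3$ possible values of $\tau$.

Put $\rho_0=(6Z)^{-12}$. At most $1/\rho_0$ indices $k\ge1$ have $\rho(k)\ge\rho_0$. For $\rho<\rho_0$ we have $Z\rho^{1/3}<\rho^{1/4}/6$.

Suppose $\tau=k$ with $\rho=\rho(k)<\rho_0$. The index $k'=k-J\rho$ has $\rho(k')\ge2\rho$. If $k'\ge k_0$, then
$$|s_k|\le6-(2\rho)^{1/4}+\rho^{1/4}/6<A_k,$$
a contradiction. So $k$ belongs to
$$I=\{k:\ \rho(k)<\rho_0,\ 0<k-k_0<J\rho(k)\}.$$
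Distinct members of $I$ have distinct values of $\rho$.

Let $\beta=6-|s_{k_0}|$. At $k\in I$, the threshold is certainly exceeded if $\beta\le\frac56\rho(k)^{1/4}$, and certainly not if $\beta\ge\frac76\rho(k)^{1/4}$. Since $(7/5)^4<4$, at most two members of $I$ are undecided. Then $\tau$ is one of these, or the first member at which the threshold is certainly exceeded. ∎

**Lemma 4.** *An adaptive procedure makes a fixed number of observations of a standard Gaussian vector $\Xi$. At most $m$ are linear functionals. The others are finite-valued functions of $\Xi$, whose conditional entropies given the past have expected sum $\mathsf H$. If $a$ is the conditional mean of $\Xi$ given the transcript, then*
$$\mathbb E|a|^2\le2m+4\mathsf H.$$

*Proof.* Let $\mathbb P$ be the joint law of $\Xi$ and the transcript. Define $\mathbb Q$ by drawing each finite-valued answer from its $\mathbb P$-conditional law given the past, using fresh randomness. Extend these laws, and $a$, arbitrarily to other transcripts. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathsf H$.

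Let $\Pi$ project onto the span of the queried functionals, and put $a^\perp=(I-\Pi)a$. Under $\mathbb Q$ only linear observations are made. By successive orthogonalization, $|\Pi\Xi|^2$ is dominated by a $\chi^2_m$ variable. Given the transcript, $(I-\Pi)\Xi$ is standard Gaussian on $\ker\Pi$. Thus
$$\Phi=\tfrac14|\Pi\Xi|^2+\langle a^\perp,\Xi\rangle-\tfrac12|a^\perp|^2$$
satisfies $\mathbb E_{\mathbb Q}e^\Phi\le2^{m/2}$. Conditional Jensen gives $\mathbb E_{\mathbb P}\Phi\ge\frac14\mathbb E|a|^2$. The Donsker–Varadhan inequality $\mathbb E_{\mathbb P}\Phi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^\Phi$ finishes the proof. ∎

### B.4 Proof of the lower bound

We may assume that only the first $n$ maps are used. Let $\xi^1,\dots,\xi^n$ be their coefficient vectors, and condition on the verifier's seed. The verifier needs at most $49n$ values of the corresponding functions $u$. We supply each value through a more informative oracle.

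For a query $y\in\Delta_0$, fix a path to a leaf containing $y$. Let $\Delta_{k_0}$ be its first triangle that lies on no earlier path for the same map. Reveal, in order:

1. the two coordinates of $s_{k_0}$;
2. the stopping depth $\tau$;
3. the two numbers $\sum_{k<\tau-1}\xi_{\Delta_k}\psi_{\Delta_k}(y)$ and $\xi_{\Delta_{\tau-1}}$.

These determine $u(y)$. If the whole path has been used before, only the third step is needed.

After the first step, it is known whether $\tau\le k_0$, and if so its value is known. Otherwise, the coefficients $\xi_{\Delta_k}$ with $k\ge k_0$ have entered no observation, so Lemma 3 bounds the entropy of the second step. Let $a_j$ be the $\mathbb P_0$-conditional mean of $\xi^j$ given the full transcript. Lemma 4 gives
$$\sum_{j\le n}\mathbb E_0|a_j|^2\le Cn.\tag{8}$$

Each observation concerns one map, so the maps remain independent given the transcript. With $\theta=\theta^z$, the likelihood ratio of the transcript is therefore $\prod_j\Lambda_j$, where
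$$\Lambda_j=\mathbb E_0\bigl[e^{\langle\theta,\xi^j\rangle-|\theta|^2/2}\bigm|\text{transcript}\bigr].$$
Since $|\theta|\le1$, conditional Jensen and Gaussian moment bounds give
$$\|\Lambda_j-1\|_6\le C|\theta|,\qquad\|1/\Lambda_j\|_2\le C,\qquad\|\Lambda_j-1-\langle\theta,a_j\rangle\|_2\le C|\theta|^2.$$
Now use $\mathbb E_0\Lambda_j=1$ and
$$-\ln t\le\frac1t-1=-(t-1)+(t-1)^2-\frac{(t-1)^3}{t}.$$
The divergence between the transcript laws satisfies
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le2\sum_j\mathbb E_0\langle\theta^z,a_j\rangle^2+Cn|\theta^z|^3.$$

By orthogonality, the average of $\langle\theta^z,a_j\rangle^2$ over $z\in\Delta_0$ is $2\alpha^2|a_j|^2$. Average over the seed and over $z\in\mathcal Z$, and use (7) and (8). Some $z\in\mathcal Z$ then has
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le Cn\alpha^2\le C'n\varepsilon^2/J.$$
A test with both error probabilities at most $\delta$ requires divergence at least $(1-2\delta)\ln((1-\delta)/\delta)\ge c\ln(1/\delta)$. This proves (6). Taking $\varepsilon$ to be a small multiple of $\sqrt{v\ln(1/v)}$ completes the proof of Theorem 2. ∎
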